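\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Stake parity under random rewards]{Stake Parity under Random Proof-of-Stake Rewards \\ -- a Phase Transition at Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the participants in a Proof-of-Stake (PoS) blockchain, trading among themselves at bounded rates, can make their shares converge to equality when each reward goes to a randomly drawn winner. There are $K$ participants with positive initial holdings, and the net trades in each round lie in a fixed symmetric polytope of dimension $K-1$. For the supply schedule $(N^{1/\alpha}+t)^\alpha$, the best probability of success is one if $\alpha\le1$, strictly between zero and one if $1<\alpha<3/2$, and zero if $\alpha\ge3/2$. More generally, when the relative growth of the supply is asymptotic to $\alpha/t$, we give a necessary and sufficient series test for the probability to be positive. The test depends on the polytope only through its inradius in the $\chi^2$ metric. For the polynomial schedules with $\alpha\ge3/2$, the best probability of ending within $\varepsilon$ of equality is of exact order $\varepsilon^\theta$. Here $\theta=K-1$ if $\alpha>3/2$, while at $\alpha=3/2$ it is a nonlinear eigenvalue strictly between $0$ and $K-1$, which we identify explicitly for $K=2$.
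\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake (PoS) protocol, stake parity, P\'olya urn, market clearing, stochastic control, integral test, principal eigenvalue.

\section{Introduction}

In a Proof-of-Stake (PoS) blockchain, the validator of each block is drawn with probability proportional to the stakes held, and is paid in newly issued stakes. Voting power therefore changes for two reasons: the luck of the draw, and trading. The issuance schedule governs both. It sets the size of each prize, and it sets how much of the total supply a trade of given size represents.

Without trading, the shares form a time-dependent P\'olya urn. Such urns were studied in \cite{Pem90,Sid18}; in particular, Pemantle \cite{Pem90} showed that the limiting share has no atom in $(0,1)$. They are used in \cite{Fanti19,RS21,Tang22} to quantify the stability of shares in PoS, and incentives to trade in the urn model are examined in \cite{RS21,TY22}. Tang and Yao \cite{TY} introduced a cap $\overline\nu$ on the trading rate, and replaced the random rewards by their means. For the supply schedules
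\begin{equation}\label{eq:Nal}
N_\alpha(t)=(N^{1/\alpha}+t)^\alpha ,
\end{equation}
they found a phase transition towards monopoly at $\alpha=1$ \cite[Corollary 3.2]{TY}. They also solved a ``stake-parity'' problem, in which a participant tries to hold the average stake \cite[Proposition 5.2]{TY}. The solution is to trade towards the average at full speed; once there, the participant never needs to trade again. The later control and mean field models in \cite{Tang23,Tang26} also use averaged rewards.

With the actual rewards, parity is disturbed in every round. If $\alpha>1$, the prizes grow without bound while the trading capacity stays fixed. Can the participants, even with full cooperation, still make their shares converge to equality? We have not found this question in the literature, and the purpose of this paper is to answer it.

Our main results are as follows. For supplies whose relative growth is asymptotic to $\alpha/t$, and for trades restricted to a symmetric polytope, we give a series test that decides whether a given vector of positive shares can be the limit with positive probability (Theorem \ref{thm:main}). For the family \eqref{eq:Nal} the test reveals a second phase transition, at $\alpha=3/2$, which the averaged model does not have (Corollary \ref{cor:poly}). Below it, parity has positive probability from any positive initial holdings, however small the capacity. At and above it, parity has probability zero, however large the capacity, even if the system starts at parity. The test also shows that market clearing does not move the threshold: under individual caps, all participants can reach their targets together exactly when each could do so against an unconstrained counterparty (Corollary \ref{cor:clear}). For the family \eqref{eq:Nal} with $\alpha\ge3/2$, we then find, up to constant factors, the best probability of ending within $\varepsilon$ of the target (Theorem \ref{thm:ball} and Proposition \ref{prop:two}).

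Two classical themes lie behind these results. Our series has the form of the Kolmogorov--Petrovsky--Erd\H{o}s test for upper functions \cite{Erd42}. In a one-dimensional Brownian analogue of our problem, one can reduce to that test by reflection. The work here is to handle several participants whose trades must add up to zero, without losing even a polynomial factor in the series. Next, anomalous exponents given by nonlinear eigenvalues are known for processes with controlled \emph{variance} \cite{AT10,AZ16,GPZ}. Section \ref{sc4} uses the idea of Armstrong and Zeitouni \cite{AZ16} of comparing a discrete problem with a self-similar profile and a corrector with heavier tails. In our problem the control is a drift, and the anomaly occurs only at the critical rate of issuance.

Section \ref{sc2} sets up the model. Section \ref{sc3} states and proves the series test, and Section \ref{sc4} treats approximate parity. Section \ref{sc5} concludes.

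\section{Model Formulation}\label{sc2}

We use the following conventions.
\begin{itemize}[label={--},itemsep=3pt]
\item There are $K\ge2$ participants. Put $d:=K-1$ and $H:=\{x\in\mathbb R^K:\sum_kx_k=0\}$.
\item The \emph{target} $p$ is a probability vector with all $p_k>0$. Stake parity is the case $p_k=1/K$.
\item $H$ carries the inner product $\ip xy:=\sum_kx_ky_k/p_k$, with norm $|\cdot|$. Balls, normals, gradients and the Laplacian $\Delta$ refer to this inner product.
\item The constants $c,C>0$ may change from line to line. Neither they, nor the $O(\cdot)$ bounds, nor the meaning of ``large $t$'' depend on the strategy.
\end{itemize}

Time runs over $t=0,1,2,\dots$. The supply $N_t>0$ is deterministic and strictly increasing. The reward in round $t$ is $R_t:=N_t-N_{t-1}$, and $r_t:=R_t/N_t$. Let $X_t\in\mathbb R^K$ be the vector of holdings, with sum $N_t$, and let $\pi_t:=X_t/N_t$ be the vector of shares. Let $\F_t$ be the information available after round $t$, and write $\E_t:=\E(\cdot\,|\,\F_t)$. Given $\F_{t-1}$, participant $k$ wins round $t$ with probability $\pi_{k,t-1}$. With $\xi_t\in\{0,1\}^K$ the indicator vector of the winner,
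\begin{equation}
X_t=X_{t-1}+R_t\xi_t+\nu_t. \tag{C0}
\end{equation}
A \emph{strategy} is an adapted sequence of net trades $\nu_t$ such that
\begin{equation}
\nu_t\in\CC\quad\mbox{and}\quad X_{k,t}\ge0\ \mbox{ for all }k, \tag{C1}
\end{equation}
where $\CC\subset H$ is fixed. Thus the market clears in every round, and a trade may depend on the winner of that round. Our problem is
\[
U(p):=\sup_{\nu}\ \PP\Big(\lim_{t\to\infty}\pi_t=p\Big)\quad\mbox{subject to (C0), (C1)}.
\]
It is a long-run counterpart of the finite-horizon tracking problem in \cite{TY}. The following conditions are in force throughout.

\begin{assump}\label{ass}~
\begin{enumerate}[itemsep=3pt]
\item[(i)] $t\,r_t\to\alpha$ for some $\alpha\in(0,\infty)$.
\item[(ii)] $\CC$ is a compact convex polytope with nonempty interior in $H$, and $\CC=-\CC$.
\item[(iii)] $X_0$ is deterministic, with positive coordinates.
\end{enumerate}
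\end{assump}

Let $\kappa>0$ be the radius of the largest ball about the origin contained in $\CC$. For a set $S$ of participants write $p(S):=\sum_{k\in S}p_k$. The maximum of $\sum_{k\in S}x_k$ over the unit ball of $H$ is $\sqrt{p(S)(1-p(S))}$. So the individual caps $|\nu_k|\le\overline\nu_k$ of \cite{TY} give
\begin{equation}\label{eq:kappa}
\kappa=\min_k\frac{\overline\nu_k}{\sqrt{p_k(1-p_k)}} .
\end{equation}
As another example, let stakes move along the edges of a connected undirected network with edge capacities. By the max-flow min-cut theorem, $\kappa$ is the minimum over cuts $(S,S^c)$ of the capacity of the cut divided by $\sqrt{p(S)(1-p(S))}$.

With the bounded martingale differences $\zeta_t:=\xi_t-\pi_{t-1}\in H$, (C0) becomes
\[
\pi_t=\pi_{t-1}+r_t\zeta_t+\nu_t/N_t .
\]
The remaining trading power and the remaining variance are measured by
\[
a_t:=\sum_{s>t}\frac1{N_s},\qquad v_t:=\sum_{s>t}r_s^2\sim\frac{\alpha^2}{t},\qquad\mbox{and we put}\quad h_t:=\frac{a_t}{\sqrt{v_t}} .
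\]
If $a_0<\infty$, then under every strategy $\pi_t$ converges almost surely, and
\begin{equation}\label{eq:tail}
\pi_\infty-\pi_t-M_t\in a_t\,\CC,\qquad\mbox{where } M_t:=\sum_{s>t}r_s\zeta_s .
\end{equation}
The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\PP\big(|M_t|\ge y\sqrt{v_t}\,\big|\,\F_t\big)\le Ce^{-cy^2},\qquad y\ge0 .
\end{equation}

We will work with the rescaled quantities
\[
Z_t:=\frac{\pi_t-p}{\sqrt{v_t}},\qquad \delta_t:=\frac{r_t^2}{v_t}\sim\frac1t,\qquad u_t:=\frac1{N_t\sqrt{v_t}} .
\]
Note that $|Z_t|\le C\sqrt t$ for $t\ge1$. Since $v_{t-1}=(1+\delta_t)v_t$,
\begin{equation}\label{eq:Z}
Z_t=\sqrt{1+\delta_t}\,Z_{t-1}+\sqrt{\delta_t}\,\zeta_t+u_t\nu_t,\qquad h_t=\sqrt{1+\delta_t}\,h_{t-1}-u_t .
\end{equation}
By Assumption \ref{ass}(i), $N_t$ is regularly varying with index $\alpha$. In particular $N_t=t^{\alpha+o(1)}$, and $a_0<\infty$ implies $\alpha\ge1$. For $\alpha>1$, Karamata's theorem \cite{BGT} gives $a_t\sim t/((\alpha-1)N_t)$. Hence $u_t/h_t\sim(\alpha-1)/t$, and
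\begin{equation}\label{eq:h}
h_t\sim\frac{t^{3/2}}{\alpha(\alpha-1)N_t},\qquad \frac{h_t}{h_{t-1}}=1+\frac{3/2-\alpha+o(1)}{t}\qquad(\alpha>1).
\end{equation}

\section{The Stake-Parity Problem}\label{sc3}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold.
\begin{itemize}[itemsep=3pt]
\item[(i)] If $a_0=\infty$, then some strategy gives $\pi_t\to p$ almost surely.
\item[(ii)] If $a_0<\infty$ and
\begin{equation}\label{eq:test}
\sum_{t\ge1}\frac{1+h_t}{t}\,\exp\Big(-\frac{\kappa^2h_t^2}{2}\Big)<\infty,
\end{equation}
then $0<U(p)<1$.
\item[(iii)] If $a_0<\infty$ and the series in \eqref{eq:test} diverges, then $U(p)=0$.
\end{itemize}
\end{theorem}

We discuss the consequences before giving the proof. Suppose $a_0<\infty$. If $\alpha<3/2$, then $a_t\ge t/N_{2t}$ shows that $h_t$ grows at least like a positive power of $t$, so the series converges. If $\alpha>3/2$, then $h_t\to0$ and it diverges. At $\alpha=3/2$ either can happen.

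\begin{corollary}\label{cor:poly}~
\begin{itemize}[itemsep=3pt]
\item[(i)] Let $N_t=N_\alpha(t)$. Then $U(p)=1$ for $\alpha\le1$, $0<U(p)<1$ for $1<\alpha<3/2$, and $U(p)=0$ for $\alpha\ge3/2$.
\item[(ii)] Let $N_t=t^{3/2}/\sqrt{\lambda\log\log t}$ for large $t$. Then $U(p)>0$ if and only if $\lambda\kappa^2>9/8$. For stake parity with a common cap $\overline\nu$, this reads
\[
\lambda\overline\nu^2>\frac{9(K-1)}{8K^2}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $a_0=\infty$ exactly when $\alpha\le1$, and $h_t\to4/3$ when $\alpha=3/2$. In (ii), we have $tr_t=3/2+O(1/\log t)$ and $a_t=(2t/N_t)(1+O(1/\log t))$. Hence $h_t^2=\frac{16}9\lambda\log\log t+o(1)$, and the terms in \eqref{eq:test} are of order $t^{-1}(\log t)^{-8\lambda\kappa^2/9}\sqrt{\log\log t}$.
\end{proof}

Increasing rewards are proposed in \cite{TY} as a defense against a large buyer. Part (i) shows that rewards growing like $\sqrt t$ or faster also defeat every attempt to equalize the shares exactly. This concerns exact convergence, and is consistent with the stability results of \cite{RS21,Tang22}: the total effect of luck is of order $\sqrt{v_0}$, which is small when $N$ is large.

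\begin{corollary}\label{cor:clear}
Let $\CC$ be given by individual caps $\overline\nu_k>0$. Then $U(p)>0$ if and only if each participant $k$, trading at most $\overline\nu_k$ per round with an uncapped counterparty who holds all other stakes, can make $\pi_{k,t}\to p_k$ with positive probability.
\end{corollary}

\begin{proof}
The $k$th two-party problem has inradius $\overline\nu_k/\sqrt{p_k(1-p_k)}$. The series in \eqref{eq:test} is decreasing in $\kappa$, so the claim follows from \eqref{eq:kappa}.
\end{proof}

The corollary cannot be obtained by letting everyone follow the mean-reverting rule of \cite{TY}, because those trades need not add up to zero. For stake parity with a common cap, the strategy we construct can be taken to be \emph{median-reverting}: the richer half sells to the poorer half.

\subsection{Preliminary estimates}

The first lemma lets us start near the target at a late time.

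\begin{lemma}\label{lem:reach}
If $\alpha\ge1$ and nobody trades, then $\PP(|Z_T|\le1)>0$ for all large $T$.
\end{lemma}

\begin{proof}
Every finite sequence of winners has positive probability. Let round $t$ be won by some $k$ with $X_{k,t-1}\le p_kN_{t-1}$. By induction, $X_{k,T}-p_kN_T\le\max(N_0,R_1,\dots,R_T)\le T^{\alpha-1+o(1)}$ for all $k$. These differences sum to zero, so $|Z_T|\le T^{-1/2+o(1)}$.
\end{proof}

For a function $g$ on $H$, let $\LL g(z):=\Delta g(z)+\ip z{\nabla g(z)}$. Let $[g](z)$ be the supremum of $|\nabla g|+|D^2g|$ on the unit ball about $z$, plus the $\frac12$-H\"older seminorm of $D^2g$ on that ball.

\begin{lemma}\label{lem:taylor}
Let $Y\in H$ be $\F_{t-1}$-measurable with $|Y|\le C\sqrt t$, and let $\widehat Y:=\sqrt{1+\delta_t}\,Y+\sqrt{\delta_t}\,\zeta_t$. Then $|\widehat Y-Y|=O(t^{-1/2})$, and for large $t$,
\[
\E_{t-1}g(\widehat Y)=g(Y)+\frac{\delta_t}2\LL g(Y)+O\Big(\big(t^{-5/4}+t^{-3/2}(|Y|+|Z_{t-1}|)\big)[g](Y)\Big).
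\]
\end{lemma}

\begin{proof}
The first claim follows from $\delta_t\sim1/t$. If $\pi_{t-1}=p$, then $\E_{t-1}\ip x{\zeta_t}^2=\sum_kp_k(x_k/p_k)^2=|x|^2$ for $x\in H$. The conditional covariance of $\zeta_t$ is a polynomial in $\pi_{t-1}$, so in general it equals $\mathrm{Id}+O(t^{-1/2}|Z_{t-1}|)$. Thus $\widehat Y-Y$ has conditional mean $\frac12\delta_tY+O(t^{-2}|Y|)$, and conditional second moment $\delta_t\mathrm{Id}+O(t^{-3/2}|Z_{t-1}|+t^{-2}|Y|^2)$. Now expand $g$ to second order. The remainder is $O(|\widehat Y-Y|^{5/2}[g](Y))$.
\end{proof}

Both halves of the test will use the same barrier. Fix $\beta\in(0,1)$, and a deterministic sequence with
\begin{equation}\label{eq:slow}
b_t\ge1\ \mbox{ for large }t,\qquad b_t/b_{t-1}=1+o(1/t).
\end{equation}
In particular $b_t=t^{o(1)}$. For $w\in\mathbb R$, define the positive functions
\begin{gather*}
W_b(w):=\frac1b\exp\Big(-\frac{(1-\beta)b^2+\beta w^2}{2}\Big),\\
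\phi_t(w):=W_{b_t}(w)+\int_w^\infty(4+\arctan y)\,e^{-y^2/2}\,dy .
\end{gather*}
For large $t$, the first three derivatives of $\phi_t$ are bounded uniformly in $t$ and $w$. We also record that
\begin{equation}\label{eq:W}
b^2W_b(w)=b\,e^{-b^2/2}\,e^{\beta(b^2-w^2)/2}.
\end{equation}

\begin{lemma}\label{lem:barrier}
Let the unit vector $e\in H$ and the number $w$ be $\F_{t-1}$-measurable, with $|w|\le b_{t-1}+|Z_{t-1}|$. Put $\widehat w:=\sqrt{1+\delta_t}\,w+\sqrt{\delta_t}\ip e{\zeta_t}$ and $b:=b_{t-1}$. Then for large $t$,
\[
\E_{t-1}\phi_t(\widehat w)\le\phi_{t-1}(w)-\frac ct\,b^2W_b(w)+C\big(t^{-5/4}+t^{-3/2}|Z_{t-1}|\big).
\]
\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:gen}
-(\phi_t''+w\phi_t')=\beta\big(1+(1-\beta)w^2\big)W_{b_t}(w)+\frac{e^{-w^2/2}}{1+w^2}.
\end{equation}
We claim that this is at least $c\,b_t^2W_{b_t}(w)$. For $|w|\ge b_t/2$ the first term suffices. For $|w|\le b_t/2$ the second does, because
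\[
b_t^2W_{b_t}(w)\le b_t\,e^{-3(1-\beta)b_t^2/8}\,e^{-w^2/2}\le\frac{Ce^{-w^2/2}}{1+b_t^2}\le\frac{Ce^{-w^2/2}}{1+w^2}.
\]
Apply Lemma \ref{lem:taylor} with $Y=we$ and $g=\phi_t(\ip e\cdot)$. This gives the desired inequality with $\phi_t$ and $b_t$ on the right in place of $\phi_{t-1}$ and $b$. By \eqref{eq:slow}, $W_{b_t}/W_b=1+o(b^2/t)$ uniformly in $w$. So $\phi_t(w)-\phi_{t-1}(w)=o(1/t)\,b^2W_b(w)$, which is absorbed by the negative term.
\end{proof}

Let $\mathcal E$ be the set of outer unit normals to the facets of $\CC$, and let $m(z):=\max_{e\in\mathcal E}\ip ez$. Then $\mathcal E=-\mathcal E$, and $m$ is a norm with $m(z)\le|z|$. The least distance from the origin to the hyperplane of a facet is $\kappa$. Consequently $\{m\le\kappa\}\subset\CC$, and there is $e_0\in\mathcal E$ with
\begin{equation}\label{eq:e0}
|\ip{e_0}\nu|\le\kappa\qquad\mbox{for all }\nu\in\CC .
\end{equation}
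The next lemma says that one trade can act at full speed on all the nearly largest imbalances. It relies on $\mathcal E$ being finite.

\begin{lemma}\label{lem:facet}
There are $\gamma\in[0,1)$ and a measurable map $x:H\to\{m\le1\}$ such that, for $e\in\mathcal E$,
\[
\ip ez>\gamma\,m(z)\quad\Longrightarrow\quad\ip e{x(z)}=1 .
\]
\end{lemma}

\begin{proof}
For nonempty $A\subset\mathcal E$, let $\gamma_A:=\max_{m(y)\le1}\min_{e\in A}\ip ey\in[0,1]$, attained at $x_A$. Choose $\gamma\in[0,1)$ at least as large as every $\gamma_A$ that is less than one. Given $z\ne0$, let $A:=\{e:\ip ez>\gamma m(z)\}$. Taking $y=z/m(z)$ shows $\gamma_A>\gamma$, so $\gamma_A=1$. Put $x(z):=x_A$, and $x(0):=0$.
\end{proof}

For stake parity with a common cap, $m(z)=\max_k|z_k|/\sigma$ with $\sigma=\sqrt{K-1}/K$. We may then let $x(z)$ be $\sigma$ on the $\lfloor K/2\rfloor$ largest coordinates of $z$, $-\sigma$ on the $\lfloor K/2\rfloor$ smallest, and zero on the remaining one, if any. This works with $\gamma=\frac{K-1}{K+1}$: since $\sum_kz_k=0$, fewer than $\frac{K+1}2$ coordinates can exceed $\gamma\max_k|z_k|$, and the same holds for $-z$. This is the median-reverting rule mentioned above.

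\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $y_t:=\pi_t-p$ and $\widetilde y_t:=y_{t-1}+r_t\zeta_t$. Trade $\nu_t:=-\min(N_t,\kappa/|\widetilde y_t|)\,\widetilde y_t$. Then $|\nu_t|\le\kappa$, and $\pi_t$ lies between the probability vectors $p+\widetilde y_t$ and $p$, so (C1) holds. Since $|y_t|=(|\widetilde y_t|-\kappa/N_t)^+$,
\[
\E_{t-1}\big(|y_t|^2+2\kappa|y_t|/N_t\big)\le\E_{t-1}|\widetilde y_t|^2\le|y_{t-1}|^2+Cr_t^2 .
\]
Thus $|y_t|^2+Cv_t$ is a nonnegative supermartingale, and $\E\sum_t|y_t|/N_t<\infty$. So $|y_t|$ converges almost surely, and the limit is zero because $\sum_t1/N_t=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
{\bf Step 1: the strategy.} Convergence of the series forces $\alpha\le3/2$. If $\alpha<3/2$, let $b_t:=\log t$. If $\alpha=3/2$, let $b_t:=\kappa h_t$. In the latter case $h_t\to\infty$: otherwise, by \eqref{eq:h}, $h$ would be uniformly bounded on infinitely many intervals $[t,2t]$, and the series would diverge. In both cases \eqref{eq:slow} holds, $b_t\to\infty$, and
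\begin{equation}\label{eq:bsum}
\sum_tt^{-1}b_te^{-b_t^2/2}<\infty .
\end{equation}
Put $s_t:=\sqrt{1+\delta_t}\,b_{t-1}-b_t\sim b_t/(2t)$. For large $t$ we have $0<s_t\le\kappa u_t$. Indeed, $s_t=\kappa u_t$ by \eqref{eq:Z} if $\alpha=3/2$, and $u_t=t^{1/2-\alpha+o(1)}$ is of larger order than $s_t$ if $\alpha<3/2$.

Take $T$ large, and do not trade up to time $T$. Let $\tau:=\inf\{t\ge T:m(Z_t)\ge b_t\}$, and set
\[
\nu_t:=-\frac{s_t}{u_t}\,x(Z_{t-1})\quad\mbox{for }T<t\le\tau,\qquad\nu_t:=0\quad\mbox{for }t>\tau .
\]
Then $\nu_t\in\CC$. For $T<t\le\tau$ we have $m(\pi_{t-1}-p)\le b_{t-1}\sqrt{v_{t-1}}\to0$. So all holdings are at least $cN_{t-1}$ before such a trade, and (C1) holds. The same bound shows that $\pi_t\to p$ on $\{\tau=\infty\}$.

\smallskip
{\bf Step 2: a drift estimate.} Let $\beta_0:=\gamma(2-\gamma)<1$, and define $\phi_t$ with some $\beta\in(\beta_0,1)$. Put
\[
w^e_t:=b_t-\ip e{Z_t},\qquad V_t:=\sum_{e\in\mathcal E}\phi_t(w^e_t).
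\]
Work on the event $\{T<t\le\tau\}\in\F_{t-1}$, and abbreviate $b:=b_{t-1}$, $z:=Z_{t-1}$ and $m:=m(z)<b$. By \eqref{eq:Z},
\[
w^e_t=\widehat w^e-s_t\big(1-\ip e{x(z)}\big),\qquad\widehat w^e:=\sqrt{1+\delta_t}\,w^e_{t-1}-\sqrt{\delta_t}\ip e{\zeta_t}.
\]
Let $f(y):=by-y^2/2$, which is increasing for $y\le b$. Since $0\le m\le b$,
\[
0\le f(\gamma m)=\beta_0f(m)-\gamma(1-\gamma)m(b-m)\le\beta_0f(m).
\]

If $\ip ez>\gamma m$, then $w^e_t=\widehat w^e$ by Lemma \ref{lem:facet}. Suppose instead that $y:=\ip ez\le\gamma m$. Then $w:=w^e_{t-1}=b-y$ lies in $[0,2b]$, and
\[
|\phi_t'(w)|\le C\big(e^{-w^2/2}+bW_b(w)\big)=Ce^{-b^2/2}\big(e^{f(y)}+e^{\beta f(y)}\big)\le Ce^{-b^2/2+\beta_0f(m)} .
\]
Moreover $|w^e_t-\widehat w^e|\le2s_t\le Cb/t$, and both points are within $O(t^{-1/2})$ of $w$. As $\phi_t''$ is bounded, we get for every $e\in\mathcal E$
\[
\phi_t(w^e_t)\le\phi_t(\widehat w^e)+\frac{Cb}t\,e^{-b^2/2+\beta_0f(m)}+Ct^{-5/4}.
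\]
Now apply Lemma \ref{lem:barrier} to each $\widehat w^e$, noting that $|z|\le Cb$. Keep the negative term only for one $e$ with $\ip ez=m$. By \eqref{eq:W},
\begin{align}
\E_{t-1}V_t-V_{t-1}&\le\frac{be^{-b^2/2}}t\Big(Ce^{\beta_0f(m)}-ce^{\beta f(m)}\Big)+Ct^{-5/4}\notag\\
&\le C\Big(\frac{be^{-b^2/2}}t+t^{-5/4}\Big),\label{eq:drift}
\end{align}
where the last step uses $\beta>\beta_0$.

\smallskip
{\bf Step 3: $U(p)>0$.} If $\tau<\infty$, then some $w^e_\tau\le0$, so $V_\tau\ge1$. On $\{|Z_T|\le1\}$ we have $w^e_T\ge b_T-1$ for all $e$. On that event, \eqref{eq:drift}, optional stopping and Fatou's lemma give
\[
\PP(\tau<\infty\,|\,\F_T)\le|\mathcal E|\,\phi_T(b_T-1)+C\sum_{t\ge T}\big(t^{-1}b_te^{-b_t^2/2}+t^{-5/4}\big),
\]
with $C$ independent of $T$. The right side tends to zero as $T\to\infty$, by \eqref{eq:bsum} and $b_T\to\infty$. Lemma \ref{lem:reach} now gives $U(p)>0$.

\smallskip
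{\bf Step 4: $U(p)<1$.} Consider any strategy, and let $\rho:=\min(p_1,1-p_1)/4$. Choose $T$ so that $a_T\max_{\nu\in\CC}|\nu_1|\le\rho$, and $\PP(|M_{1,t}|\ge\rho\,|\,\F_t)\le1/2$ for all $t\ge T$. By \eqref{eq:tail}, if $|\pi_{1,t}-p_1|\ge2\rho$ at a time $t\ge T$, then the target is missed with conditional probability at least $1/2$.

Choose $n$ with $N_T/N_{T+n}\le\rho$. If $|\pi_{1,T}-p_1|<2\rho$, then the share of participant $1$ stays at least $\rho$ for as long as that participant keeps winning. So participant $1$ wins the next $n$ rounds with conditional probability at least $\rho^n$. In that case $1-\pi_{1,T+n}\le N_T/N_{T+n}+\rho\le2\rho$, and hence $\pi_{1,T+n}\ge p_1+2\rho$. Therefore $U(p)\le1-\rho^n/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Here $\alpha\ge3/2$. Fix a strategy, and let $\Omega_p:=\{\pi_\infty=p\}$ and
\[
w_t:=|\ip{e_0}{Z_t}|-\kappa h_t .
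\]
By \eqref{eq:tail} and \eqref{eq:e0}, $w_t\le|M_t|/\sqrt{v_t}$ on $\Omega_p$. So by \eqref{eq:azuma} there is a constant $L\ge1$ such that
\begin{equation}\label{eq:half}
\PP(\Omega_p\,|\,\F_t)\le1/2\qquad\mbox{on }\{w_t>L\}.
\end{equation}
Let $b_t:=\max(\kappa h_t,L)$, so that $w_t\ge-b_t$. By \eqref{eq:h} this sequence satisfies \eqref{eq:slow}; for $\alpha>3/2$ it is eventually constant. Also $b_te^{-b_t^2/2}\ge c(1+h_t)e^{-\kappa^2h_t^2/2}$, so
\begin{equation}\label{eq:bdiv}
\sum_tt^{-1}b_te^{-b_t^2/2}=\infty .
\end{equation}

Define $\phi_t$ with $\beta=1/2$. It is decreasing on $[-b_t-1/b_t,\infty)$. This is clear for $w\ge0$. For $-b_t-1/b_t\le w\le0$ it follows from
\[
W_{b_t}'(w)=\frac{|w|}{2b_t}\,e^{(w^2-b_t^2)/4}\,e^{-w^2/2}\le e^{3/4}e^{-w^2/2}<(4+\arctan w)\,e^{-w^2/2}.
\]
Choose $e=\pm e_0$ with $\ip e{Z_{t-1}}\ge0$, and let $\widehat w:=\sqrt{1+\delta_t}\,w_{t-1}+\sqrt{\delta_t}\ip e{\zeta_t}$. By \eqref{eq:Z} and \eqref{eq:e0},
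\[
w_t\ge\ip e{Z_t}-\kappa h_t=\widehat w+u_t\big(\kappa+\ip e{\nu_t}\big)\ge\widehat w .
\]
For large $t$ we also have $\widehat w\ge-\sqrt{1+\delta_t}\,b_{t-1}-Ct^{-1/2}\ge-b_t-1/b_t$. Hence $\phi_t(w_t)\le\phi_t(\widehat w)$, and Lemma \ref{lem:barrier} yields
\[
\E_{t-1}\phi_t(w_t)\le\phi_{t-1}(w_{t-1})-\frac ct\,b_{t-1}^2W_{b_{t-1}}(w_{t-1})+C\big(t^{-5/4}+t^{-3/2}|Z_{t-1}|\big).
\]
The last term is summable almost surely on $\Omega_p$. Indeed, $|Z_t|\le Ch_t+|M_t|/\sqrt{v_t}$ there, and this bound has expectation at most $t^{o(1)}$.

The Robbins--Siegmund theorem \cite{RS71} states that if nonnegative adapted sequences satisfy $\E_tV_{t+1}\le V_t-A_t+B_t$, then $\sum A_t<\infty$ almost surely on $\{\sum B_t<\infty\}$. Thus $\sum_tt^{-1}b_t^2W_{b_t}(w_t)<\infty$ almost surely on $\Omega_p$. By \eqref{eq:W}, the summand is at least $t^{-1}b_te^{-b_t^2/2}$ whenever $|w_t|\le b_t$. In view of \eqref{eq:bdiv} and $w_t\ge-b_t$, we conclude that $w_t>b_t\ge L$ infinitely often, almost surely on $\Omega_p$. But $\PP(\Omega_p\,|\,\F_t)\to1$ almost surely on $\Omega_p$, by L\'evy's zero-one law. With \eqref{eq:half}, this forces $\PP(\Omega_p)=0$.
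\end{proof}

\section{Approximate Parity}\label{sc4}

Throughout this section $N_t=N_\alpha(t)$ with $\alpha\ge3/2$, so the target cannot be reached exactly. We determine how likely a near miss can be made.

\subsection{The optimal exponent}

For $q\in H$ and functions $g$ on $H$, define
\[
\Lambda(q):=\begin{cases}\frac43\max_{\nu\in\CC}\ip q\nu&\mbox{if }\alpha=3/2,\\ 0&\mbox{if }\alpha>3/2,\end{cases}
\qquad\quad \HH g:=\LL g+\Lambda(\nabla g).
\]
Put $\Gamma_n(z):=(1+|z|^2)^{-n}$. Call $(\theta,G)$ an \emph{eigenpair} if $G>0$ on $H$ and
\begin{equation}\label{eq:eig}
\HH G=-\theta G,\qquad G+[G]\le C_n\Gamma_n\quad\mbox{for every }n .
\end{equation}

\begin{theorem}\label{thm:ball}
Let Assumption \ref{ass} hold with $N_t=N_\alpha(t)$ and $\alpha\ge3/2$. An eigenpair exists, and all eigenpairs have the same $\theta$. There are $c,C>0$ such that
\begin{equation}\label{eq:ball}
c\,\varepsilon^\theta\le\sup_\nu\PP\big(|\pi_\infty-p|\le\varepsilon\big)\le C\varepsilon^\theta,\qquad0<\varepsilon<1,
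\end{equation}
and a single strategy achieves the lower bound for all $\varepsilon$. Moreover,
\begin{itemize}[itemsep=3pt]
\item[(i)] if $\alpha>3/2$, then $\theta=K-1$;
\item[(ii)] if $\alpha=3/2$, then $0<\theta<K-1$.
\end{itemize}
\end{theorem}

So for $\alpha>3/2$ no strategy puts more mass near $p$ than a bounded density would. At $\alpha=3/2$, any trading capacity, however small, changes the exponent. We begin the proof with the eigenvalue problem.

\begin{lemma}\label{lem:eig}
An eigenpair exists, and every eigenpair satisfies (i) and (ii).
\end{lemma}

\begin{proof}
For $\alpha>3/2$, take $G=e^{-|z|^2/2}$ and $\theta=d$. Let $\alpha=3/2$. The operator $\HH$ is uniformly elliptic, convex and positively homogeneous, with locally bounded coefficients. We use the following result for such operators \cite{QS08}. On the ball $B_j$ of radius $j\ge1$, the number
\[
\theta_j:=\sup\{\lambda:\ \HH\psi+\lambda\psi\le0\mbox{ in }B_j\mbox{ for some }\psi>0\}
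\]
is finite, and $\HH G_j=-\theta_jG_j$ has a solution that is positive in $B_j$, continuous up to the boundary, zero there, and in $W^{2,s}_{\rm loc}$ for all $s<\infty$.

By definition, $\theta_j$ decreases to a limit $\theta\ge0$. Normalize $G_j(0)=1$. Since $\Lambda(\nabla G_j)$ is the inner product of $\nabla G_j$ with a bounded measurable vector field, $G_j$ solves a linear equation with locally bounded coefficients, uniformly in $j$. Harnack's inequality and the interior $W^{2,s}$ and Schauder estimates \cite{GT} give a subsequence converging in $C^2_{\rm loc}$ to some $G>0$ with $\HH G=-\theta G$.

For the decay, note that $\HH\Gamma_n/\Gamma_n\to-2n$ as $|z|\to\infty$. So if $2n>\theta_1$, then $\HH\Gamma_n<-\theta_1\Gamma_n$ outside a ball that does not depend on $j$. At a maximum point of $G_j/\Gamma_n$, a positive multiple of $\Gamma_n$ touches $G_j$ from above, which gives $\HH\Gamma_n\ge-\theta_j\Gamma_n\ge-\theta_1\Gamma_n$. That point therefore lies in the fixed ball, where Harnack's inequality bounds $G_j$ for large $j$. Hence $G\le C_n\Gamma_n$. Interior estimates on balls of radius $1/(1+|z|)$ lose only a fixed power of $1+|z|$, so $[G]$ also decays faster than every power.

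Finally, integrating the equation of any eigenpair over $H$ gives
\[
\theta=d-\frac{\int\Lambda(\nabla G)}{\int G}.
\]
This proves (i). For $\alpha=3/2$ it gives $\theta<d$, since $\Lambda(q)\ge\frac43\kappa|q|$. If $\theta\le0$, then $\HH G\ge0$. As $G$ attains its maximum, it would be constant by the strong maximum principle, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
We prove \eqref{eq:ball} for an arbitrary eigenpair, which also shows that $\theta$ is unique. Let $\Gamma:=\Gamma_{d+1}$. Since $2(d+1)>\theta+1$ and $G>0$,
\begin{equation}\label{eq:Gam}
\HH\Gamma\le-(\theta+1)\Gamma+CG .
\end{equation}
For $g\in\{G,\Gamma\}$ we have $g(z)+(1+|z|)[g](z)\le C\Gamma(z)$. Also $u_t=O(1/t)$. So Lemma \ref{lem:taylor} and \eqref{eq:Z} give, with $z:=Z_{t-1}$,
\[
\E_{t-1}g(Z_t)=g(z)+\frac{\delta_t}2\LL g(z)+u_t\,\E_{t-1}\ip{\nabla g(z)}{\nu_t}+O\big(t^{-5/4}\Gamma(z)\big).
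\]
If $\alpha=3/2$, then $u_t=\frac23\delta_t+O(t^{-2})$. If $\alpha>3/2$, then $u_t=O(t^{1/2-\alpha})$. In either case there is $\eta\in(0,1/4]$ such that, under every strategy,
\begin{equation}\label{eq:step}
\E_{t-1}g(Z_t)\le g(z)+\frac{\delta_t}2\HH g(z)+O\big(t^{-1-\eta}\Gamma(z)\big).
\end{equation}

For large $T$ and $t\ge T$, set
\[
A_t:=(v_T/v_t)^{\theta/2}\,\E_TG(Z_t),\qquad B_t:=(v_T/v_t)^{\theta/2}\,\E_T\Gamma(Z_t).
\]
Recall that $v_{t-1}/v_t=1+\delta_t$. From \eqref{eq:eig}, \eqref{eq:Gam} and \eqref{eq:step},
\[
A_t\le A_{t-1}+Ct^{-1-\eta}B_{t-1},\qquad B_t\le(1-\delta_t/4)B_{t-1}+C\delta_tA_{t-1}.
\]
Let $A^*_t:=1+\max_{T\le s\le t}A_s$. The second inequality and $B_T\le1$ give $B_t\le CA^*_t$ by induction. The first then gives $A^*_t\le(1+Ct^{-1-\eta})A^*_{t-1}$. As $G$ is bounded,
\begin{equation}\label{eq:AB}
A_t+B_t\le C\qquad\mbox{for all }t\ge T,
\end{equation}
with $C$ independent of $T$ and of the strategy.

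\smallskip
{\bf Upper bound.} Fix $T$. For small $\varepsilon$, choose $t>T$ with $v_t\le\varepsilon^2<v_{t-1}$. Since $h_t$ is bounded, \eqref{eq:tail} shows that $|\pi_\infty-p|\le\varepsilon$ implies $|Z_t|\le C+|M_t|/\sqrt{v_t}$. By \eqref{eq:azuma}, this has conditional probability at most $C\Gamma(Z_t)$ given $\F_t$. By \eqref{eq:AB}, $\E\Gamma(Z_t)\le Cv_t^{\theta/2}\le C\varepsilon^\theta$.

\smallskip
{\bf Lower bound.} Do not trade up to time $T$. Afterwards, let $\nu_t$ be a vertex of $\CC$ that maximizes $\ip{\nabla G(Z_{t-1})}\nu$, except that $\nu_t:=0$ if some holding at time $t-1$ is below $\max_{\nu\in\CC}\max_k|\nu_k|$. This satisfies (C1). In the exceptional case $|z|\ge c\sqrt t$, so $\delta_t\Lambda(\nabla G(z))=O(t^{-3/2}\Gamma(z))$. Thus \eqref{eq:step} holds with equality for $g=G$, and \eqref{eq:AB} gives $|A_t-A_{t-1}|\le Ct^{-1-\eta}$. Fix $T$ so large that Lemma \ref{lem:reach} applies and, on $\{|Z_T|\le1\}$,
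\[
A_t\ge\min_{|z|\le1}G(z)-CT^{-\eta}\ge c\qquad\mbox{for all }t\ge T .
\]
Since $G/\Gamma\to0$ at infinity and $B_t\le C$, there is a constant $L$ such that the event $\{|Z_t|>L\}$ contributes at most $c/2$ to $A_t$. It follows that $\PP(|Z_t|\le L)\ge c'v_t^{\theta/2}$ for all $t\ge T$. By \eqref{eq:tail} and \eqref{eq:azuma}, for a larger constant $L'$,
\[
\PP\big(|\pi_\infty-p|\le L'\sqrt{v_t}\big)\ge\tfrac12c'v_t^{\theta/2}\qquad\mbox{for all }t\ge T.
\]
As $v_{t-1}/v_t\to1$, this proves the lower bound for small $\varepsilon$. Adjusting $c$ and $C$ extends both bounds to $0<\varepsilon<1$.
\end{proof}

\subsection{A special case}

For two participants the exponent is explicit.

\begin{proposition}\label{prop:two}
Let $K=2$, $N_t=N_{3/2}(t)$, and $\CC=\{\nu\in H:|\nu_1|\le\overline\nu\}$. Put $b:=4\overline\nu/(3\sqrt{p_1p_2})$. Then $\theta$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
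\int_0^\infty y^{-\theta}\,(y-b)\,e^{-(y-b)^2/2}\,dy=0 .
\end{equation}
The lower bound in \eqref{eq:ball} is achieved by trading towards the target at full capacity from some fixed round on, whenever both holdings are at least $\overline\nu$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:root} says that the density on $(0,\infty)$ proportional to $y^{-\theta}e^{-(y-b)^2/2}$ has mean $b$. The derivative of this mean in $\theta$ is $-\mathrm{Cov}(y,\log y)<0$. The mean exceeds $b$ at $\theta=0$, and tends to zero as $\theta\uparrow1$. So there is exactly one root. For that root, let
\[
g(w):=\int_0^\infty y^{-\theta}e^{-(y-w)^2/2}\,dy .
\]
Then $g'(b)=0$, and integration by parts gives $g''+wg'=-\theta g$. Hence $(e^{w^2/2}g')'<0$, and $g'>0$ on $(-\infty,b)$.

Identify $H$ isometrically with $\mathbb R$, so that $\Lambda(q)=b|q|$ by \eqref{eq:kappa}. Put $G(z):=g(b-|z|)$. Because $g'(b)=0$, $G$ is twice differentiable with Lipschitz second derivative. Both $G$ and $[G]$ decay faster than every power. With $w=b-|z|$,
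\[
G''+zG'+b|G'|=g''(w)+wg'(w)=-\theta G .
\]
So $(\theta,G)$ is an eigenpair. The sign of $G'(z)$ is opposite to that of $z$, which identifies the strategy in the proof of Theorem \ref{thm:ball}.
\end{proof}

Thus the mean-reverting rule of \cite{TY} is optimal up to a constant factor at the critical schedule. In terms of the parabolic cylinder function, \eqref{eq:root} reads $D_\theta(-b)=0$. The same equation governs Brownian motion staying below a square-root boundary \cite{Uch80}.

\section{Conclusion}\label{sc5}

In the averaged PoS model, parity costs nothing to maintain once it is reached. With random rewards it has to be restored continually. Under Assumption \ref{ass}, this is possible with positive probability exactly when the remaining trading power is infinite or passes the test \eqref{eq:test}. For the polynomial schedules the threshold is $\alpha=3/2$, where the trading capacity determines the exponent of a near miss.

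Two questions remain open. Lemma \ref{lem:facet} has no analogue for a smooth, strictly convex set of trades in dimension two or more, and we do not know the sharp test in that case. Also, our participants cooperate. The impossibility statement in Theorem \ref{thm:main}(iii) and the upper bound in Theorem \ref{thm:ball} apply to any behavior that respects (C1). Whether prices or fees can induce self-interested participants to follow the median-reverting rule is a separate problem.

\end{document}
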